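\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{Divide-and-conquer quantum state preparation in depth $(1+o(1))\log_2 N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms that work on classical data must load the data in every run, so the depth of the loading circuit limits their speed. The divide-and-conquer algorithm of Araujo, Park, Petruccione and da Silva loads an $N$-dimensional vector in depth $O(\log_2^2N)$ and leaves it entangled with ancillary qubits. Later algorithms reach depth $O(\log_2N)$, which is optimal up to an undetermined constant factor. Here we show that the optimal depth of the entangled encoding is $\log_2N\pm O(\log\log N)$, and that $o(N)$ qubits suffice to reach it. Depth $(1+o(1))\log_2N$ also suffices to prepare the ordinary amplitude encoding with all ancillas restored, for any error $\varepsilon$ with $\log(1/\varepsilon)=o(\log N)$. For exact preparation with restored ancillas we obtain depth $(2+o(1))\log_2N$. We prove that this factor 2 is necessary when the preparation is controlled by a qubit, although approximate controlled preparation needs only half that depth.
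\end{abstract}

\section{Introduction}

A quantum computer can process a classical vector only after the vector has been written into a quantum state. The state is consumed by the computation, and the time to write it is paid again in each repetition. It is therefore natural to ask how short this time can be when many qubits are available.

Let $N=2^n$ with $n\ge2$, and let $x=(x_0,\dots,x_{N-1})$ be a complex unit vector. Its amplitude encoding is the $n$-qubit state
\begin{equation}
\ket{x}=\sum_{i}x_i\ket{i}.
\label{eq:clean}
\end{equation}
Araujo, Park, Petruccione and da Silva~\cite{araujo} introduced the weaker encoding
\begin{equation}
\sum_{i}x_i\ket{i}\ket{\psi_i},
\label{eq:entangled}
\end{equation}
where the $\ket{\psi_i}$ are arbitrary unit vectors of the ancillas. Their main theorem produces such a state in depth $O(n^2)$ on $N-1$ qubits.

This bound has been improved several times. Sun et al.~\cite{sun}, Rosenthal~\cite{rosenthal}, and Zhang, Li and Yuan~\cite{zly} prepare the state in Eq.~\eqref{eq:clean} in depth $O(n)$. Yuan and Zhang~\cite{yz} obtain the optimal order $\Theta(n+N/(n+m))$ for every number $m$ of ancillas, and Gui et al.~\cite{gui} also optimize the time for which the ancillas are occupied. A recent review~\cite{review} lists $\Theta(n)$ as the best known depth. Constant depth is possible in stronger models, with gates of unbounded arity or with measurement and feedforward~\cite{rosenthal,gretta,cao}. For unitary circuits of two-qubit gates, light-cone arguments~\cite{zyy,sun} show that about $n$ layers are needed. To our knowledge, no construction has matched this number, for either encoding.

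Here we give constructions that match it. A circuit is a sequence of layers of one- and two-qubit unitaries on disjoint qubits. Any two qubits may interact, and there are no measurements. The circuit has $n$ data qubits and $m$ ancillas, all initially $\ket0$. We consider three kinds of loader for $x$.
\begin{itemize}
\item An \emph{entangled loader} outputs a state of the form in Eq.~\eqref{eq:entangled}.
\item A \emph{clean loader with error $\varepsilon$} outputs a state $\ket\xi$ with $\|\ket\xi-\ket{x}\ket{0^m}\|\le\varepsilon$.
\item A \emph{controlled loader with error $\varepsilon$} has an additional control qubit. It fixes $\ket0\ket{0^{n+m}}$ and maps $\ket1\ket{0^{n+m}}$ to $\ket1\ket\xi$, with $\ket\xi$ as above.
\end{itemize}
A loader with error $0$ is \emph{exact}. Logarithms are in base 2, and $\mu=N/(n+m)$ denotes the number of amplitudes per qubit. Table~\ref{tab:results} summarizes the results at the width of Ref.~\cite{araujo}. For other widths the upper bounds increase by $O(\mu)$.

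\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Loader & Ref.~\cite{araujo} & Ref.~\cite{yz} & This work & Lower bound\\ \hline
Entangled & $O(n^2)$ & $O(n)$ & $n+O(\log n)$ & $n-\log n-O(1)$\\
Clean or controlled, error $1/\poly(n)$ & & $O(n)$ & $n+O(\log^2n)$ & $n-2\log n-O(1)$\\
Controlled, exact & & $O(n)$ & $2n+O(\log^2n)$ & $2n-\log n-O(1)$\\
Clean, exact & & $O(n)$ & $2n+O(\log^2n)$ & $n-\log n-O(1)$\\ \hline
\end{tabular}
\caption{Worst-case depth to load a $2^n$-dimensional vector. The upper bounds use at most $N-1$ data and ancillary qubits. The lower bounds hold for any number of ancillas. The leading constant is determined in the first three rows and remains open in the last.}
\label{tab:results}
\end{table}

The question has a classical counterpart in the depth of arbitrary Boolean functions~\cite{mp}, and our solution builds on several known ideas. We address registers through a binary tree, as in quantum random access memory~\cite{glm}, and move them by teleportation~\cite{bennett}, which Xu et al.~\cite{xu} used to embed such trees in a grid. The clean loader draws states from a reservoir whose occupation number is in superposition. This is the principle of catalytic coherence~\cite{aberg} and of the simulation of state-swapping oracles from copies of a state~\cite{zhandry,goldin}. We spread the amplitudes with a random Clifford unitary, as in Ref.~\cite{irani}. The bound $2n-\log n-O(1)$ rests on the no-programming argument of Nielsen and Chuang~\cite{nc}. The main new step is a recursion that doubles the number of loaded qubits while only doubling the depth. It fills the reservoirs while the address travels down the tree, and empties them while the data travel up.

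Section~\ref{sec:known} collects the known circuits that we use. Section~\ref{sec:main} gives the three constructions and the lower bounds, and Section~\ref{sec:discussion} discusses what remains open. Three technical lemmas are proved in Section~\ref{sec:methods}.

\section{Known transformations of quantum states}
\label{sec:known}

We load short vectors with the following result of Yuan and Zhang~\cite[Theorem~1]{yz}.

\begin{fact}\label{fact:yz}
Let $k,m'\ge0$ and $t\ge1$, and let $\ket{y^j}$, $j\in\{0,1\}^k$, be $t$-qubit states. The map $\ket j\ket{0^t}\mapsto\ket j\ket{y^j}$ has an exact circuit of CNOT and one-qubit gates with $m'$ restored ancillas and depth $O\big(t+k+2^{t+k}/(t+k+m')\big)$.
\end{fact}

We also use the standard methods of parallelization~\cite{moore}. Copying always means copying in the computational basis, and adding means bitwise addition modulo 2.

\begin{fact}\label{fact:parallel}
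(i) In $k$ layers of CNOT gates, one bit can be turned into $2^k$ copies, or $2^k$ bits can be added into one of them.
(ii) A circuit with $G$ gates and depth $d$ has a controlled version of depth $O(d+\log G)$ with $G$ restored ancillas.
(iii) If a map on $\poly(w)$ bits has a Boolean circuit of fan-in two and depth $O(\log w)$, its value can be added to a register in depth $O(\log w)$ with $\poly(w)$ restored ancillas.
\end{fact}

Part (i) uses a binary tree, and (ii) gives each gate its own copy of the control. For (iii), expand the circuit into formulas, copy the inputs, evaluate with Toffoli gates, add the result to the target, and uncompute.

\section{Divide-and-conquer loading in optimal depth}
\label{sec:main}

Ref.~\cite{araujo} divides a vector into two halves at each of $n$ levels. Any extra cost per level then changes the leading constant. We divide into many parts and use only $O(\log n)$ levels. A unit vector on $s+t$ qubits can be written as
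\begin{equation}
\ket x=\sum_{c\in\{0,1\}^s}a_c\ket c\ket{x^c},
\label{eq:split}
\end{equation}
with $a_c\ge0$ and unit vectors $x^c$. We call $c$ the address. The loaders of the $x^c$ are the children of the loader of $x$.

The qubit count is the same in all three constructions, so we do it first. We may assume that $n$ exceeds any fixed constant and that $m\ge N/n$, since otherwise Fact~\ref{fact:yz} gives exact clean and controlled loaders of depth $O(1+\mu)$. Each construction has sizes $t_0<t_1<\dots<t_J=n$. A loader of level $j+1$ has $t_{j+1}$ data qubits and $2^{t_{j+1}-t_j}$ children of level $j$, which occupy disjoint qubits. It uses at most $K$ further qubits per child, for an integer $K\ge n$ specified in each case. We always choose
\begin{equation}
t_0\ge\log(8nK).
\label{eq:t0}
\end{equation}
There are $N/2^{t_j}$ loaders of level $j$. The levels above $0$ therefore use at most $2KN/2^{t_0}\le m/4$ qubits of their own. Each loader of level $0$ receives $\lfloor m2^{t_0}/(2N)\rfloor\ge4K$ qubits, for a total of at most $m/2$. By Fact~\ref{fact:yz} it can be made exact, with or without a control, in depth at most an integer
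\begin{equation}
T_*=O(t_0+\mu).
\label{eq:base}
\end{equation}
At least $m/4$ ancillas remain spare. If $t_0\ge n$, no recursion is needed, because Fact~\ref{fact:yz} loads the whole vector in depth $O(t_0+\mu)$. Finally, a controlled loader gives a clean loader at the cost of one spare ancilla and two layers.

\subsection{Loading with entangled ancillas}

A state has the form in Eq.~\eqref{eq:entangled} exactly when measuring its data register gives $i$ with probability $|x_i|^2$. Algorithm~\ref{alg:entangled} produces this distribution by masking the outputs of all children but one and adding the results. We write $[c=v]$ for the bit that indicates equality.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A vector $x$ divided as in Eq.~\eqref{eq:split}}
\Output{An entangled encoding of $x$ with data register $(A,Y_{0^s})$}
\BlankLine
In parallel: (a) for every $v\in\{0,1\}^s$, run an entangled loader of $x^v$ with data register $D_v$; (b) prepare $\sum_ca_c\ket c$ in $A$, then compute $t$ copies of $[c=v]$ for every $v$\;
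For every $v$, write the product $[c=v]\,D_v$ into a fresh register $Y_v$ with Toffoli gates\;
Add all the registers $Y_v$ into $Y_{0^s}$\;
\caption{Entangled loader}
\label{alg:entangled}
\end{algorithm}

After line 1, the register $A$ and the children are in a product state. Lines 2 and 3 permute basis states and place the value of $D_c$ in $Y_{0^s}$. The outcome $(c,y)$ thus has probability $a_c^2|x^c_y|^2$, as required.

Line 1(b) applies Fact~\ref{fact:yz} with $2^s$ ancillas, makes $2^s$ copies of $c$, compares one copy with each $v$, and copies the results. Its depth is at most $\kappa(s+\log t)$ for a constant $\kappa\ge1$. Line 2 has constant depth and line 3 has depth $s$. If the children have depth at most $T$, the total is at most
\[
\max\{T,\ \kappa(s+\log t)\}+s+\kappa'
\]
for another constant $\kappa'$. We can take $K=O(n)$ and $t_0=\lceil\log(8nK)\rceil$.

Set $t_{j+1}=t_j+s_j$ with $s_j=\min\{\lfloor t_j/(2\kappa)\rfloor,\,n-t_j\}$. Since $n$ is large, so is $t_0$. Hence $\kappa(s_j+\log t_j)\le t_j$, and the sizes grow geometrically until the last step, so $J=O(\log n)$. By induction, level $j$ has depth at most $T_*+t_j+\kappa'j$. Taking $j=J$ proves the first result.

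\begin{theorem}\label{thm:entangled}
For every $m\ge0$, every unit vector $x\in\mathbb C^N$ has an entangled loader with $m$ ancillas and depth $n+O(\log n+\mu)$.
\end{theorem}

\subsection{Routing by teleportation}

Algorithm~\ref{alg:entangled} leaves a record of the output in the children. A clean loader has to move the state out of the selected child. A tree of controlled swaps can do so, but it spends several layers on each address bit. The next lemma, proved in Section~\ref{sec:routing}, spends one layer per bit.

\begin{lemma}\label{lem:route}
Let $0\le s\le n$ and $1\le b\le n$. There is a circuit $R$ of depth $s+O(\log n)$ on a control qubit, an $s$-qubit address, a $b$-qubit bus and $O(n^22^s)$ ancillas with the following property. Its qubits include disjoint $b$-qubit ports $Q_v$ and one-qubit indicators $I_v$, for $v\in\{0,1\}^s$, and
\begin{equation}
R\,\ket{z,c}\ket\varphi\ket0=\ket\varphi_{Q_c}\otimes\ket{\Gamma_{z,c}}
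\label{eq:route}
\end{equation}
for all $z\in\{0,1\}$, $c\in\{0,1\}^s$ and bus states $\ket\varphi$. The state $\ket{\Gamma_{z,c}}$ of the qubits outside $Q_c$ is independent of $\varphi$. In it, each $I_v$ has the definite value $z[c=v]$.
\end{lemma}

Suppose that each $v$ has a private system $S_v$, disjoint from the qubits of $R$. Let $U_v$ be a unitary on $Q_v$ and $S_v$, and let $\Lambda(U_v)$ be $U_v$ controlled by $I_v$. By Eq.~\eqref{eq:route} and linearity, every joint state $\ket\Psi$ of the bus and the private systems satisfies
\begin{equation}
R^\dagger\Big(\bigotimes_v\Lambda(U_v)\Big)R\;\ket{z,c}\ket\Psi\ket0=\ket{z,c}\big(U_c^{\,z}\ket\Psi\big)\ket0 .
\label{eq:access}
\end{equation}
On the right, $U_c$ acts on the bus and $S_c$. The private systems are free to do other work while $R$ and $R^\dagger$ are running.

\subsection{Loading with clean ancillas}

To save time, the children must start before they know which of them is selected. We let them fill a reservoir from which one state can be taken with little disturbance. The reservoir can then be emptied by running the same children backwards.

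It is convenient to make the weights in Eq.~\eqref{eq:split} equal. Call a unit vector \emph{flat} if its consecutive blocks of length $2^{t_0}$ all have the same norm. The following two lemmas are proved in Sections~\ref{sec:flat} and~\ref{sec:reservoir}.

\begin{lemma}\label{lem:flat}
For every unit vector $x\in\mathbb C^N$ there are a flat unit vector $y$ and a unitary $F$ with $\|F\ket y-\ket x\|\le2^{-t_0/2}$, where $F$ has a circuit of depth $O(\log n)$ with $O(n^2)$ restored ancillas.
\end{lemma}

A reservoir has $w=2^r$ cells, each with a flag qubit. For $f\in\{0,1\}^w$, let $|f|$ be its Hamming weight, and let $e_i$ be the string whose only 1 is in position $i$. With $p=w^{-1/2}$, the flags are prepared in
\[
\ket\chi=\big(\sqrt{1-p}\,\ket0+\sqrt p\,\ket1\big)^{\otimes w}=\sum_f\chi_f\ket f .
\]
Let $\ket{\chi'}$ be this sum without the term $f=0$.

\begin{lemma}\label{lem:take}
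For $r\ge1$ there is a circuit $V$ of depth $O(r)$ with $\poly(w)$ ancillas such that, for every $f\ne0$, the ancillas are restored and
\begin{equation}
V\ket{0^r}\ket f=\frac1{\sqrt{|f|}}\sum_{i:\,f_i=1}\ket i\ket{f\oplus e_i}.
\label{eq:take}
\end{equation}
Moreover, $\|\ket\chi-\ket{\chi'}\|\le\sqrt p$ and $\|V\ket{0^r}\ket{\chi'}-\ket+^{\otimes r}\ket\chi\|\le\sqrt{3p}$.
\end{lemma}

A flat vector on $s+r+t\le n$ qubits, with $t\ge t_0$, has the form
\begin{equation}
\ket x=2^{-s/2}\sum_{c\in\{0,1\}^s}\ket c\ket{x^c},\qquad
\ket{x^c}=2^{-r/2}\sum_{i\in\{0,1\}^r}\ket i\ket{x^{c,i}},
\label{eq:flatsplit}
\end{equation}
where the $x^{c,i}$ are flat unit vectors. Assume that they have controlled loaders of depth at most $T$ and error at most $\delta$.

The private system $S_v$ is a reservoir whose cell $i$ holds the loader of $x^{v,i}$, with flag $i$ as its control. The \emph{filling} circuit $E_v$ prepares $\ket\chi$ on the flags and runs the $w$ loaders in parallel. Its depth is at most $T+1$.

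The bus and the ports have $r+t$ qubits. The \emph{withdrawal} circuit $U_v$ first applies $V$ to the first $r$ qubits of the port and the flags. Then, conditioned on the value $i$ of these $r$ qubits, it swaps the remaining $t$ qubits of the port with the data register of cell $i$. This conditional swap is itself an instance of Eq.~\eqref{eq:access}, with address $i$. By Fact~\ref{fact:parallel}(ii), $\Lambda(U_v)$ has depth $O(r+\log n)$ and uses $\poly(n,w)$ ancillas, which we include in $S_v$. Algorithm~\ref{alg:clean} combines these circuits.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A flat vector $x$ divided as in Eq.~\eqref{eq:flatsplit}, and a control qubit $z$}
\Output{If $z=1$, an approximation of $\ket x$ in the address and the bus}
\BlankLine
In parallel: (a) apply every $E_v$; (b) apply $H^{\otimes s}$ to the address, controlled by $z$, and then apply $R$\;
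Apply every $\Lambda(U_v)$\;
In parallel: (a) apply every $E_v^\dagger$; (b) apply $R^\dagger$\;
\caption{Approximate controlled loader}
\label{alg:clean}
\end{algorithm}

The depth of Algorithm~\ref{alg:clean} is at most
\begin{equation}
2\max\{T,s\}+\Delta,\qquad\Delta=O(r+\log n),
\label{eq:doubling}
\end{equation}
and we can take $K=\poly(n,w)$. The choice $s=T$ adds more than $T$ data qubits at a cost of $T+\Delta$ layers.

\subsubsection{Error of one level}

We use Eq.~\eqref{eq:access}. If $z=0$, each $E_v^\dagger$ cancels $E_v$ and the input is fixed exactly. If $z=1$ and the address is $c$, the same cancellation occurs for all $v\ne c$, whatever the errors of those children. The control and the address are preserved, and different addresses give orthogonal states. The error is therefore at most the largest value, over $c$, of
\begin{equation}
\big\|U_c\big(\ket{0^{r+t}}\otimes E_c\ket0\big)-\ket{x^c}\otimes E_c\ket0\big\|.
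\label{eq:localerror}
\end{equation}

Fix $c$. Let $\ket{\xi_i^0}$ and $\ket{\xi_i^1}$ be the states of the data and ancillas of cell $i$ after loading with flag $0$ and flag $1$. Thus $\ket{\xi_i^0}=\ket0$, and $\ket{\xi_i^1}$ is within $\delta$ of $\ket{x^{c,i}}\ket0$. Define
\[
\ket{\Xi_f}=\ket f\bigotimes_k\ket{\xi_k^{f_k}},\qquad W\ket i\ket f=\ket i\ket{x^{c,i}}\ket{\Xi_f}.
\]
Then $W$ is an isometry and $E_c\ket0=\sum_f\chi_f\ket{\Xi_f}$. The second vector in Eq.~\eqref{eq:localerror} equals $W\ket+^{\otimes r}\ket\chi$.

In the first vector, delete the term $f=0$. This changes it by at most $\sqrt p$. After $V$, what remains is
\[
\sum_{f\ne0}\ \sum_{i:\,f_i=1}\frac{\chi_f}{\sqrt{|f|}}\,\ket i\ket{0^t}\ket{f\oplus e_i}\bigotimes_k\ket{\xi_k^{f_k}}.
\]
In the term $(f,i)$, replace the single factor $\ket{\xi_i^1}$ by $\ket{x^{c,i}}\ket0$. The labels $\ket i\ket{f\oplus e_i}$ are orthonormal and the squared coefficients sum to at most 1, so the vector changes by at most $\delta$. The conditional swap now moves $\ket{x^{c,i}}$ to the port and leaves cell $i$ in the state $\ket{\xi_i^0}$. The result is exactly $WV\ket{0^r}\ket{\chi'}$, which by Lemma~\ref{lem:take} is within $\sqrt{3p}$ of $W\ket+^{\otimes r}\ket\chi$. Hence Algorithm~\ref{alg:clean} is a controlled loader with error at most
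\begin{equation}
\delta+(1+\sqrt3)\sqrt p\ \le\ \delta+3\cdot2^{-r/4}.
\label{eq:error}
\end{equation}
The coefficient of $\delta$ is 1 because only the error of the withdrawn child survives.

\subsubsection{Choice of the levels}

Let $0<\varepsilon\le1/3$ and $L=\log(n/\varepsilon)$. Take $r=\lceil4\log(6n/\varepsilon)\rceil$, and let $t_0$ be the least integer with $t_0\ge r$ that satisfies Eq.~\eqref{eq:t0}. Then $t_0=\Theta(L)$. Fix an integer $\Delta=O(L)$ that satisfies Eq.~\eqref{eq:doubling} and $\Delta\ge t_0$. Put $\sigma_0=T_*+\Delta$, so that $L\le\sigma_0=O(L+\mu)$.

If $n<2\sigma_0$, Fact~\ref{fact:yz} already gives depth $O(L+\mu)$. Otherwise define
\[
J=\lfloor\log(n/\sigma_0)\rfloor\ge1,\qquad
\sigma=\frac{n+J(\Delta+1)}{2^J-1},\qquad
T_j=\lfloor2^j\sigma\rfloor-\Delta .
\]
From $2^J\sigma_0\le n<2^{J+1}\sigma_0$ we get $\sigma_0\le\sigma\le4\sigma_0+\Delta+1$. Consequently
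\[
T_0\ge T_*,\qquad 2T_j+\Delta\le T_{j+1},\qquad
\sum_{j<J}T_j\ge(2^J-1)\sigma-J(\Delta+1)=n .
\]
We also have $t_0+Jr\le(J+1)\Delta\le2^J\sigma_0\le n$. So there are integers $0\le s_j\le T_j$ with $t_0+\sum_{j<J}(r+s_j)=n$. Set $t_{j+1}=t_j+r+s_j$.

By Eq.~\eqref{eq:doubling} and induction, level $j$ has depth at most $T_j$. Every flat vector on $n$ qubits thus has a controlled loader of depth at most
\[
T_J\le2^J\sigma=n+J(\Delta+1)+\sigma=n+O\big(L\log(2+n/L)+\mu\big).
\]
By Eq.~\eqref{eq:error}, its error is at most $3J\,2^{-r/4}\le\varepsilon/2$.

For a general $x$, load the flat vector $y$ of Lemma~\ref{lem:flat} and then apply $F$, controlled by $z$. This takes $O(\log n)$ more layers and $\poly(n)$ spare ancillas. It adds an error of at most $2^{-t_0/2}\le\varepsilon/2$. We have proved the following.

\begin{theorem}\label{thm:clean}
Let $m\ge0$, $0<\varepsilon\le1/3$ and $L=\log(n/\varepsilon)$. Every unit vector $x\in\mathbb C^N$ has a clean loader and a controlled loader with $m$ ancillas, error at most $\varepsilon$, and depth
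\[
n+O\big(L\log(2+n/L)+\mu\big).
\]
In particular, the depth is $(1+o(1))n$ if $\log(1/\varepsilon)=o(n)$ and $m=\omega(N/n)$.
\end{theorem}

\subsection{Exact loading}

Without a reservoir, a child has to wait until it is selected. We select it with the unary loader of Johri et al.~\cite{johri}. This is a binary tree of $s$ layers of two-qubit rotations. Each rotation fixes $\ket{00}$ and divides the amplitude of $\ket{10}$ between $\ket{10}$ and $\ket{01}$. The tree fixes the all-zero state and maps $\ket{e_{0^s}}$ to $\sum_ca_c\ket{e_c}$. Conversion from unary to binary encoding was also used in Ref.~\cite{sun}. In Algorithm~\ref{alg:exact}, most of the conversion takes place while the child is working. The bus has $t$ qubits.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A vector $x$ divided as in Eq.~\eqref{eq:split}, and a control qubit $z$}
\Output{If $z=1$, the state $\ket x$ in the address and the bus}
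\BlankLine
Add $z$ to the flag $f_{0^s}$, apply the unary loader to the flags $(f_v)$, and copy each $f_v$ to $f'_v$\;
In parallel: (a) for every $v$, run an exact loader of $x^v$ with control $f_v$ and data register $D_v$; (b) add $\bigoplus_vf'_v\,v$ to the address, and then apply $R$\;
Apply every $\Lambda(U_v)$, where $U_v$ flips $f_v$ and $f'_v$ and swaps $Q_v$ with $D_v$\;
Apply $R^\dagger$\;
\caption{Exact controlled loader}
\label{alg:exact}
\end{algorithm}

If $z=0$, all flags stay zero and Eq.~\eqref{eq:access} shows that the input is fixed. Let $z=1$, and regard $R$ as acting after line 2(a), with which it commutes. Just before $R$, the state is a sum over $c$ with coefficients $a_c$. In the term $c$, the address is $c$, the flags $f_c$ and $f'_c$ are 1, the register $D_c$ holds $\ket{x^c}$, and all other qubits except the control are zero. By Eq.~\eqref{eq:access}, the rest of the circuit clears the two flags and moves $\ket{x^c}$ to the bus. The output is exactly $\ket1\ket x\ket0$.

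Line 1 has depth $s+2$. To compute the address in line 2(b), make $s$ copies of each $f'_v$, form the $s$ parities, add them to the address, and uncompute. This takes $2s+O(\log n)$ layers, so line 2(b) takes $3s+O(\log n)$. Lines 3 and 4 take $s+O(\log n)$ together. If the children have depth at most $T$, the total is at most
\[
2s+\max\{T,3s\}+\Delta',\qquad\Delta'=O(\log n).
\]
We can take $K=O(n^2)$ and $t_0=\lceil\log(8nK)\rceil$. Set $t_{j+1}=t_j+s_j$ with $s_j=\min\{\lfloor t_j/2\rfloor,\,n-t_j\}$. Then $J=O(\log n)$ and $3s_j\le2t_j$. By induction, level $j$ has depth at most $T_*+2t_j+j\Delta'$, which proves the third result.

\begin{theorem}\label{thm:exact}
For every $m\ge0$, every unit vector $x\in\mathbb C^N$ has an exact clean loader and an exact controlled loader with $m$ ancillas and depth $2n+O(\log^2n+\mu)$.
\end{theorem}

\subsection{Lower bounds on the circuit depth}

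One gate \emph{precedes} another if they are joined by a chain of gates in increasing layers in which consecutive gates share a qubit. The \emph{backward cone} of a register consists of the gates that act on it and the gates that precede those. The \emph{forward cone} is defined symmetrically. The \emph{layout} of a circuit specifies its qubits and the positions of its gates. There are countably many layouts, and each gate has at most 16 real parameters.

The first two arguments below are the usual counting arguments~\cite{zyy,sun,nehoran} with the constants retained. The third also uses the forward cone of the control.

\subsubsection{Entangled and approximate loaders}

The reduced state of the data register depends only on its backward cone. In a circuit of depth $d$ on $q=n+m$ qubits, the number $G$ of gates in this cone satisfies
\begin{equation}
G\le\sum_{k=0}^{d-1}\min\{n2^k,q\}\le n2^d .
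\label{eq:cone}
\end{equation}
A layout with $16G<N-1$ produces a set of output distributions of measure zero in the simplex. Hence there is an $x$ for which every entangled loader has $G\ge N/32$, and so $d\ge n-\log n-5$.

Suppose in addition that $\mu>32$, and let $h=\lfloor\log(q/n)\rfloor$. Eq.~\eqref{eq:cone} gives $q\mu/32\le G\le q+q\max\{0,d-h\}$. It follows that
\[
d\ge h+\mu/32-1\ge n-\log n-\log\mu+\mu/32-2 .
\]
For every $\mu$ we thus obtain $d\ge n-\log n+\mu/64-O(1)$.

Now suppose that every $x$ has a clean loader with error $1/3$ and depth $d\le n$. Put $\bar G=n2^d$. Keep only the backward cone, which involves at most $2\bar G$ qubits. Round each gate to a fixed net of precision $1/(20\bar G)$ in operator norm and of size $\poly(\bar G)$. Up to relabeling the ancillas, there are $2^{O(\bar G\log\bar G)}$ rounded circuits. Two targets with the same rounded circuit have trace distance at most $2(1/3+1/20)<0.8$. The unit vectors within trace distance $0.8$ of a given one have Haar measure $0.8^{2(N-1)}$. Therefore $\bar G\log\bar G=\Omega(N)$. Since $\log\bar G\le2n$, we get $d\ge n-2\log n-O(1)$. The same bound follows for controlled loaders, because they give clean loaders with two more layers.

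\subsubsection{Exact controlled loaders}

Let $C$ be an exact controlled loader of depth $d$. Let $\mathcal F$ be the forward cone of the control, and let $\mathcal B$ be the backward cone of the control and the data register together. Let $C_1$, $C_2$ and $C_3$ consist of the gates outside $\mathcal F$, in $\mathcal F\cap\mathcal B$, and in $\mathcal F\setminus\mathcal B$, respectively. No gate in one of these groups precedes a gate in an earlier group, so $C=C_3C_2C_1$.

In layer $\tau$, the circuit $C_2$ has at most $\min\{2^{\tau-1},(n+1)2^{d-\tau}\}$ gates. This minimum is at most $M=\sqrt{(n+1)2^{d-1}}$. Summing the two geometric progressions shows that $C_2$ has at most $4M$ gates.

The circuit $C_1$ does not act on the control, and $C_3$ acts only on ancillas. With $\ket P=C_1\ket{0^{n+m}}$ and $\ket g=C_3^\dagger\ket{0^m}$, we have
\begin{equation}
C_2\ket0\ket P=\ket0\ket{0^n}\ket g,\qquad C_2\ket1\ket P=\ket1\ket x\ket g .
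\label{eq:program}
\end{equation}
So $C_2$ is a processor that loads $x$ from the program $\ket P$, and we can argue as in Ref.~\cite{nc}. Consider a second loader, for $x'\ne x$, with the same layout and the same gates in $C_2$, and with states $\ket{P'}$ and $\ket{g'}$. Taking inner products in Eq.~\eqref{eq:program} gives
\[
\ip P{P'}=\ip g{g'}\qquad\text{and}\qquad\ip P{P'}=\ip x{x'}\ip g{g'}.
\]
Distinct unit vectors have $\ip x{x'}\ne1$, so $\ip P{P'}=0$. The program space has finite dimension. Hence each layout and each choice of the gates in $C_2$ are compatible with only finitely many $x$.

Fix a layout. Let $\mathcal Z$ be the set of pairs $(\theta,x)$ such that some exact controlled loader of $x$ with this layout has the list of gates $\theta$ in $C_2$. We use three standard facts~\cite{bcr}: a projection of a semialgebraic set is semialgebraic, its dimension is no larger, and its dimension is the same if all fibers are finite. The conditions on a loader are polynomial equations, so $\mathcal Z$ is semialgebraic. Its projection to $\theta$ has finite fibers, so $\dim\mathcal Z\le64M$. The vectors $x$ loaded with this layout therefore form a set of dimension at most $64M$.

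If $64M<2N-1$, this set has measure zero in the unit sphere, and so does the union over all such layouts. For almost every $x$, every exact controlled loader thus has $64M\ge N$. Equivalently, $d\ge2n-\log(n+1)-11$. We collect the three bounds.

\begin{theorem}\label{thm:lower}
For every $m\ge0$, the worst-case depth with $m$ ancillas is at least
\begin{enumerate}
\item[(a)] $n-\log n+\mu/64-O(1)$ for entangled loaders, and hence for exact clean loaders;
\item[(b)] $n-2\log n-O(1)$ for clean or controlled loaders with error at most $1/3$;
\item[(c)] $2n-\log(n+1)-11$ for exact controlled loaders.
\end{enumerate}
The bound in (c) holds for almost every $x$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:entangled} and~\ref{thm:lower} determine the depth of the loading problem of Ref.~\cite{araujo} at every width, as
\[
n+\Theta\Big(\frac{N}{n+m}\Big)\pm O(\log n).
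\]
In particular, depth $(1+o(1))n$ is attainable if and only if $m=\omega(N/n)$. Theorem~\ref{thm:clean} shows that the ancillas can be restored at no cost in the leading term if a small error is accepted. Exactness does have a cost. An exact controlled loader needs asymptotically twice the depth of one with error $2^{-o(n)}$, however many ancillas it uses.

Theorems~\ref{thm:entangled} and~\ref{thm:clean} also hold for circuits of CNOT and one-qubit gates. The layers counted with coefficient 1 in their proofs are CNOT layers, and decomposing the other gates changes only the implied constants. Theorem~\ref{thm:exact} counts each rotation of the unary loader as one gate. All the results are asymptotic, and we do not claim an advantage for small vectors. The recursion of Algorithm~\ref{alg:clean} also runs each loader of level $0$ or its inverse $2^J$ times, so it saves depth at the expense of gate count.

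The main question left open concerns exact clean loading without a control. We have placed its leading constant between 1 and 2. The proof of Theorem~\ref{thm:lower}(c) needs two different inputs and does not apply to that case. It would also be interesting to close the gaps in the lower-order terms, and to find how the constant for controlled loading passes from 1 to 2 as the error decreases.

\section{Methods}
\label{sec:methods}

\subsection{Proof of Lemma~\ref{lem:route}}
\label{sec:routing}

Label the nodes of a complete binary tree by the strings $u$ of length at most $s$. Each node has a $b$-qubit register $Q_u$. The register at the root is the bus, and those at the leaves are the ports. Each node other than the root has a second register $Q'_u$. In two layers we prepare $b$ Bell pairs between each $Q'_u$ and $Q_u$. The circuit then performs the following steps, each as early as possible.
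\begin{enumerate}
\item Set aside a copy of $(z,c)$. From it, make one copy for each leaf $v$, and compute $I_v=z[c=v]$ with a tree of Toffoli gates.
\item For $0\le j<s$, make $b2^j$ copies of the address bit $c_{j+1}$, that is, $b$ copies for each node of depth $j$.
\item Each node $u$ of depth $j<s$ swaps $Q'_{u0}$ and $Q'_{u1}$ if $c_{j+1}=1$. It then applies a CNOT from each qubit of $Q_u$ to the corresponding qubit of $Q'_{u0}$, followed by Hadamard gates on $Q_u$. The basis values $(\alpha_u,\beta_u)$ of $(Q_u,Q'_{u0})$ form the \emph{key} of $u$.
\item Copy each key so that every leaf below its node has its own copy.
\item Each leaf $v$ adds its $s$ keys to obtain $(\alpha,\beta)$. Controlled by these bits, it applies $Z^\alpha X^\beta$ to $Q_v$.
\end{enumerate}
If $s=0$, only step 1 is performed, and the port is the bus.

Step 1 takes $s+O(\log n)$ layers and runs in parallel with the others. In step 3, different nodes act on disjoint qubits, so no node waits for its parent. A node of depth $j$ receives its controls and finishes step 3 by layer $j+O(\log n)$. It has $2^{s-j}$ leaves below it, so step 4 takes $s-j$ more layers. All keys therefore reach the leaves by layer $s+O(\log n)$, and step 5 adds $O(\log n)$ layers. The number of qubits is $O((s+1)b2^s)$.

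For correctness, fix $z$ and $c$, and put $u_j=c_1\cdots c_j$. The controlled swaps are now fixed permutations of qubits. At $u_j$, step 3 is the Bell-basis rotation of $Q_{u_j}$ and the register that is paired with $Q_{u_{j+1}}$. The bus and the Bell pairs on this path are in a product state with all other qubits, and the rotations at other nodes do not touch them. If $\ket\Phi$ denotes $b$ Bell pairs, the teleportation identity~\cite{bennett} says that one rotation acts as
\[
\ket\varphi\ket\Phi\longmapsto2^{-b}\sum_{\alpha,\beta\in\{0,1\}^b}\ket\alpha\ket\beta\,X^\beta Z^\alpha\ket\varphi .
\]
Apply this identity along the path and reorder the Pauli operators. The state of the path becomes
\[
2^{-bs}\sum_{\text{keys}}\pm\ket{\text{keys}}\otimes X^\beta Z^\alpha\ket\varphi_{Q_c},
\qquad\alpha=\bigoplus_{j<s}\alpha_{u_j},\quad\beta=\bigoplus_{j<s}\beta_{u_j},
\]
where the signs depend only on the keys. In each term, the leaf $c$ computes exactly these $\alpha$ and $\beta$, and its correction restores $\ket\varphi$. No other gate of steps 4 and 5 acts on $Q_c$. Hence $\ket\varphi_{Q_c}$ factors out, and the remaining state is independent of $\varphi$. The indicators have the required values by step 1. \qed

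\subsection{Proof of Lemma~\ref{lem:flat}}
\label{sec:flat}

Let $k=n-t_0$ and let $F$ be a uniformly random Clifford unitary. Let $\pi_c$ be the probability that the first $k$ qubits of $F^\dagger\ket x$ read $c$. With $Z^u$ acting on those qubits, Parseval's identity gives
\begin{equation}
2^k\sum_c(\pi_c-2^{-k})^2=\sum_{0\ne u\in\{0,1\}^k}\langle x|FZ^uF^\dagger|x\rangle^2 .
\label{eq:parseval}
\end{equation}
Up to sign, $FZ^uF^\dagger$ is uniform among the $N^2-1$ nonidentity Pauli operators. The squares of their expectation values in a pure state sum to $N-1$. Each term on the right thus has mean $1/(N+1)$, and for some $F$ the sum is at most $2^k/N=2^{-t_0}$.

Fix this $F$. Obtain $y$ by rescaling each block of $F^\dagger\ket x$ to norm $2^{-k/2}$, choosing an arbitrary direction for blocks that vanish. Then $y$ is a flat unit vector, and
\[
\|F\ket y-\ket x\|^2=\sum_c\big(\sqrt{\pi_c}-2^{-k/2}\big)^2\le2^k\sum_c(\pi_c-2^{-k})^2\le2^{-t_0}.
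\]
Every Clifford unitary is a product of a constant number of CNOT circuits and layers of one-qubit gates~\cite{ag}. Every CNOT circuit on $n$ qubits can be implemented in depth $O(\log n)$ with $O(n^2)$ restored ancillas~\cite{moore}. This gives the circuit for $F$. \qed

\subsection{Proof of Lemma~\ref{lem:take}}
\label{sec:reservoir}

The circuit $V$ uses two work registers, holding a weight $k$ and a rank $\ell$.
\begin{enumerate}
\item Compute $k=|f|$.
\item Controlled by $k$, prepare $k^{-1/2}\sum_{\ell<k}\ket\ell$ in the rank register.
\item Add the position $i$ of the $(\ell+1)$-th 1 of $f$ to the index register.
\item Clear the rank register by adding the number of 1s of $f$ before position $i$. Clear the weight register by adding $|f|$.
\item Add $e_i$ to the flags.
\end{enumerate}
The maps may be defined arbitrarily on invalid arguments. For $f\ne0$ the result is Eq.~\eqref{eq:take}. Step 2 has depth $O(r)$ with $O(w^2)$ ancillas by Fact~\ref{fact:yz}. The other steps involve only counting the 1s in prefixes of $f$, comparison and selection. These have Boolean circuits of depth $O(\log w)$, so Fact~\ref{fact:parallel}(iii) applies.

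Since $pw=1/p$, we have $\chi_0^2=(1-p)^w\le e^{-1/p}\le p$, which is the first estimate.

For the second estimate, draw $f$ with probability $\chi_f^2$ and put $Y=|f|/(pw)$. Then $\mathbb EY=1$ and $\mathbb EY^2\le1+1/(pw)=1+p$. If $f_i=1$, then $\chi_{f\oplus e_i}=\chi_f\sqrt{(1-p)/p}$. The inner product of $\ket+^{\otimes r}\ket\chi$ with $V\ket{0^r}\ket{\chi'}$ is therefore
\[
\sum_{f\ne0}\frac{\chi_f}{\sqrt{w|f|}}\sum_{i:\,f_i=1}\chi_{f\oplus e_i}=\sqrt{1-p}\;\mathbb E\sqrt Y .
\]
The inequality $\sqrt Y(\sqrt Y-1)^2(\sqrt Y+2)\ge0$ rearranges to $\sqrt Y\ge(3Y-Y^2)/2$. Hence $\mathbb E\sqrt Y\ge1-p/2$, and the inner product is at least $1-3p/2$. Both vectors have norm at most 1, so their squared distance is at most $3p$. \qed

\begin{thebibliography}{99}
\bibitem{araujo} I.~F. Araujo, D.~K. Park, F. Petruccione and A.~J. da Silva. A divide-and-conquer algorithm for quantum state preparation. \emph{Sci. Rep.} \textbf{11}, 6329 (2021). arXiv:2008.01511.
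\bibitem{sun} X. Sun, G. Tian, S. Yang, P. Yuan and S. Zhang. Asymptotically optimal circuit depth for quantum state preparation and general unitary synthesis. arXiv:2108.06150.
\bibitem{rosenthal} G. Rosenthal. Query and depth upper bounds for quantum unitaries via Grover search. arXiv:2111.07992.
\bibitem{zly} X.-M. Zhang, T. Li and X. Yuan. Quantum state preparation with optimal circuit depth: implementations and applications. \emph{Phys. Rev. Lett.} \textbf{129}, 230504 (2022).
\bibitem{yz} P. Yuan and S. Zhang. Optimal (controlled) quantum state preparation and improved unitary synthesis by quantum circuits with any number of ancillary qubits. \emph{Quantum} \textbf{7}, 956 (2023). arXiv:2202.11302.
\bibitem{gui} K. Gui, A.~M. Dalzell, A. Achille, M. Suchara and F.~T. Chong. Spacetime-efficient low-depth quantum state preparation with applications. arXiv:2303.02131.
\bibitem{review} X.-M. Zhang, A.~G. Rattew, B. Wu, G. Styliaris, X. Sun, B. Koczor and X. Yuan. From bits to qubits: the theory and practice of quantum data encoding. arXiv:2609.08058.
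\bibitem{gretta} L. Gretta, M. Gupta and M.~R. Joshi. QAC$^0$ can prepare every logarithmic-qubit state. arXiv:2609.17408.
\bibitem{cao} C. Cao. Mid-circuit measurements and feedforward implement every unitary exactly in constant depth. arXiv:2610.06551.
\bibitem{zyy} X.-M. Zhang, M.-H. Yung and X. Yuan. Low-depth quantum state preparation. arXiv:2102.07533.
\bibitem{mp} W.~F. McColl and M.~S. Paterson. The depth of all Boolean functions. \emph{SIAM J. Comput.} \textbf{6}, 373--380 (1977).
\bibitem{glm} V. Giovannetti, S. Lloyd and L. Maccone. Architectures for a quantum random access memory. \emph{Phys. Rev. A} \textbf{78}, 052310 (2008).
\bibitem{bennett} C.~H. Bennett, G. Brassard, C. Cr\'epeau, R. Jozsa, A. Peres and W.~K. Wootters. Teleporting an unknown quantum state via dual classical and Einstein--Podolsky--Rosen channels. \emph{Phys. Rev. Lett.} \textbf{70}, 1895 (1993).
\bibitem{xu} S. Xu, C.~T. Hann, B. Foxman, S.~M. Girvin and Y. Ding. Systems architecture for quantum random access memory. arXiv:2306.03242.
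\bibitem{aberg} J. \AA berg. Catalytic coherence. \emph{Phys. Rev. Lett.} \textbf{113}, 150402 (2014).
\bibitem{zhandry} M. Zhandry. The space-time cost of purifying quantum computations. arXiv:2401.07974.
\bibitem{goldin} E. Goldin and M. Zhandry. Translating between the common Haar random state model and the unitary model. Preprint (2025).
\bibitem{irani} S. Irani, A. Natarajan, C. Nirkhe, S. Rao and H. Yuen. Quantum search-to-decision reductions and the state synthesis problem. In \emph{Proc. 37th Computational Complexity Conference} (2022).
\bibitem{nc} M.~A. Nielsen and I.~L. Chuang. Programmable quantum gate arrays. \emph{Phys. Rev. Lett.} \textbf{79}, 321 (1997).
\bibitem{moore} C. Moore and M. Nilsson. Parallel quantum computation and quantum codes. \emph{SIAM J. Comput.} \textbf{31}, 799--815 (2001).
\bibitem{johri} S. Johri, S. Debnath, A. Mocherla, A. Singh, A. Prakash, J. Kim and I. Kerenidis. Nearest centroid classification on a trapped ion quantum computer. arXiv:2012.04145.
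\bibitem{nehoran} B. Nehoran, J. Slote and H. Yuen. All unitaries have constant depth quantum circuits. arXiv:2609.40351, Appendix~A.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry} (Springer, 1998).
\bibitem{ag} S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} \textbf{70}, 052328 (2004).
\end{thebibliography}

\end{document}
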